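\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\up}{\mathrm{up}}

\begin{document}

\title[A sharp time-step condition for non-concave mobilities]{A Sharp Time-step Condition for Minimizing Movements with Non-concave Mobilities: Spreading and Pinning of Thin Films}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the single-step minimizing movement scheme on staggered grids approximates the thin film equation with a mobility $M(\rho)\sim\rho^n$, $1<n<3$. These mobilities are not concave, so the theory of transport distances does not apply. With mesh size $h$ and time step $\tau$, the scheme converges along subsequences to solutions with zero contact angle, for all nonnegative data of finite energy, if and only if $h^{4-n}/\tau\to0$. The result holds in up to five space dimensions and allows dry regions. At the critical scaling the grid sustains a spurious contact angle, whose largest possible size is of order $(h^{4-n}/\tau)^{1/n}$. For $n\ge2$ we also bound the total area that any discrete film can ever wet. Finally, we show that evaluating the mobility on faces removes the restriction on the time step. The proofs use no entropy estimate. They compare each minimizer with one step of an auxiliary upwind scheme.
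\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the Wasserstein-like gradient flow of the Dirichlet energy $\E(\rho)=\frac12\int_\Omega|\nabla\rho|^2$, namely
\begin{equation}\label{pde}
\begin{aligned}
\partial_t\rho+\nabla\cdot\big(M(\rho)\nabla\Delta\rho\big)&=0&&\text{in }\Omega\times(0,\infty),\\
\nabla\rho\cdot\mathbf n=M(\rho)\nabla\Delta\rho\cdot\mathbf n&=0&&\text{on }\partial\Omega\times(0,\infty),
\end{aligned}
\end{equation}
where $\Omega=(0,1)^d$ and $\mathbf n$ is the outer normal. The unknown $\rho\ge0$ is the height of a liquid film, and $M$ encodes the slip law at the substrate. Typical choices are $\rho^n$ and $\rho^3+\lambda\rho^n$, with $n=2$ for Navier slip. We treat $1<n<3$, the superlinear range in which contact lines are expected to move.

Equation~\eqref{pde} does not by itself determine the motion of the contact line $\partial\{\rho>0\}$. For example, the ridge
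\begin{equation}\label{ridge}
\rho(x)=\alpha\big(\tfrac14-x_1^2\big)_+,\qquad\alpha>0,
\end{equation}
has zero flux and is a steady state with contact angle (slope) $\alpha$. In the standard complete wetting model the contact angle must vanish, and the ridge spreads. Such solutions were constructed in \cite{BF,BBD,BP,DGG,G04}. A scheme can therefore dissipate energy, conserve mass and preserve positivity, and still select the wrong solution. Convergent finite element and finite difference methods were developed in \cite{BBG,ZB,GR,G03}. The entropy-consistent methods among them use the functional $\int G(\rho)$ with $G''=1/M$, which is infinite for a film with a dry region when $n\ge2$.

Variational methods start instead from the JKO scheme \cite{JKO} for the transport distance induced by $M$ \cite{DNS}. In practice the dynamic formula for the distance is discretized with a single inner time step \cite{LLW,CGT,CWW}. Deng and Wei \cite{DW} proposed a version of this scheme on staggered grids, together with a primal-dual forward-backward (PDFB) solver that accepts arbitrary mobilities. They proved that it preserves the three properties above and applied it to non-concave mobilities. They did not address its convergence to the PDE.

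The convergence theory of JKO schemes for \eqref{pde} requires a concave mobility. The time-discrete case is due to Lisini, Matthes and Savar\'e \cite{LMS}, and a fully discrete Lagrangian scheme for $d=1$ and $M(\rho)=\rho$ is analyzed in \cite{OM}. For non-concave mobilities, Gladbach, Jansen and Lienstromberg \cite{GJL} use minimizing movements in one dimension with an added singular potential, which is removed after the time step has gone to zero. Matthes and Pazukhina \cite{MP} announce a treatment by a different, global-in-time variational method. We know of no convergence result for a fully discrete minimizing movement scheme with a non-concave degenerate mobility.

In this work we show that the behavior of the scheme of \cite{DW} is governed by the \emph{mesh angle}
\begin{equation}\label{theta}
\theta=\big(h^{4-n}/\tau\big)^{1/n}.
\end{equation}
If $\theta\to\theta_*<\infty$, the discrete solutions converge along subsequences to weak solutions with contact angle at most $C\theta_*$ (Theorem~\ref{conv}). Conversely, a ridge with angle below $c\theta$ never moves, and for $n\ge2$ a film with energy $E$ wets a new area of at most $CE/\theta^2$ (Theorem~\ref{pin}). Thus $\tau\gg h^{4-n}$ is necessary and sufficient for the correct limit. For Navier slip the condition is $\tau\gg h^2$, so the choice $\tau=h^2$ fails.

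Lower bounds on the time step are known for other minimizing movements on lattices. They appear for discrete interfaces in Braides, Gelli and Novaga \cite{BGN}, and for the Wasserstein JKO scheme on atomic measures in Hraivoronska and Santambrogio \cite{HS}, where the sharp condition is $h/\tau\to0$. In those schemes every displacement has length at least $h$. Here the fluxes vary continuously, and the obstruction is located at the free boundary.

\section{Core formulation}
\subsection{Previous approach}
For concave $M$, one perturbs the JKO minimizer along the heat flow and uses the geodesic convexity of the entropy \cite{LMS}. The resulting $H^2$ bound gives both compactness and the zero contact angle. For non-concave $M$, the action $|m|^2/M(\rho)$ is not convex and this argument is unavailable. Direct use of the optimality conditions is also difficult. They hold only between wet cells, and they perturb the pressure by a quadratic term that is controlled only in $L^1$.

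\subsection{New approach}
The threshold can be guessed by moving a wedge of slope $\alpha$ forward by one cell. Per unit length of contact line, this releases energy of order $\alpha^2h$ and costs $\alpha^{2-n}h^{5-n}/\tau$. The move pays when $\alpha\gtrsim\theta$.

To prove this for arbitrary films, we start from a minimizer and take one short implicit step of an upwind scheme. We switch off the upwind mobility below a height of order $h\theta$. The result $u$ solves an unperturbed discrete equation, so a lattice Bernis inequality controls its slope. However, the upwind step may send flux into nearly dry cells, where the action is very large. We correct this by moving a fixed fraction of the height across every steep face. The energy released by the correction pays for its action. Minimality then shows that $u$ is close to the minimizer and has no more dissipation, up to a constant. The same comparison is used in the pinning estimate.

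Section~\ref{s3} defines the scheme and the notion of solution. Section~\ref{s4} states the main results, and Section~\ref{s5} gives a modified scheme and some remarks. The proofs are in the appendices.

\section{Approximation on staggered grids}\label{s3}
\subsection{The discrete scheme}
Divide $\Omega$ into cubic cells $i$ of side $h$. Densities live on cells. Momenta live on faces $e=(i,j)$ with $j=i+\mathbf e_q$, and vanish on $\partial\Omega$. Set
\[
(\nabla_hu)_e=\frac{u_j-u_i}{h},\quad
(\A m)_i=\sum_{q=1}^d\frac{m_{i+\frac12\mathbf e_q}-m_{i-\frac12\mathbf e_q}}{h},\quad
(\I m)^q_i=\frac{m_{i+\frac12\mathbf e_q}+m_{i-\frac12\mathbf e_q}}{2},
\]
with $\nabla_hu=0$ on $\partial\Omega$. Let $\Delta_h=\A\nabla_h$ and $\E_h(u)=\frac12h^d\sum_e(\nabla_hu)_e^2$. The action function is $f(M,m)=|m|^2/(2M)$, with $f(0,0)=0$ and $f(0,m)=\infty$ for $m\ne0$. After maximizing over its dual variables, the scheme of \cite{DW} defines $(\rho^{k+1},m^{k+1})$ as a solution of
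\begin{equation}\label{scheme}
\begin{aligned}
&\min_{\rho,m}\ \tau\E_h(\rho)+h^d\sum_if\Big(M\big(\tfrac12(\rho_i^k+\rho_i)\big),(\I m)_i\Big)\\
&\text{ s.t. }\ \rho-\rho^k+\A m=0,\qquad\rho\ge0.
\end{aligned}
\end{equation}
A minimizer exists, because the mass constraint bounds $\rho$, the operator $\I$ is injective and $f$ is lower semicontinuous. Any choice of global minimizers is allowed below. We write
\[
\rho_h(t)=\rho^{\lceil t/\tau\rceil},\qquad J_h(t)=\I m^{\lceil t/\tau\rceil}/\tau.
\]

\subsection{Weak solutions}
We extend functions on $\Omega$ by even reflection to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. This encodes both boundary conditions in \eqref{pde}. The symbol $\int$ denotes the mean over $\mathbb T$, which equals $\int_\Omega$ for even functions.

\begin{definition}\label{def}
A nonnegative $\rho\in C([0,\infty);L^2)\cap L^\infty(0,\infty;H^1)$ is a \emph{weak solution} of \eqref{pde} if the following hold for all $T>0$ and $\chi\in C_c^\infty(0,\infty)$.
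\begin{enumerate}
\item[(i)] $\chi(\rho)\in L^2(0,T;H^2(\mathbb T))$. This defines $\Delta\rho$ a.e.\ on $\{\rho>0\}$: it equals $\Delta\chi(\rho)$ on $\{\rho\in I\}$ whenever $\chi(s)=s$ on the interval $I$.
\item[(ii)] There is a field $V=:\nabla\Delta\rho$ on $\{\rho>0\}$, with $M(\rho)|V|^2$ integrable, such that $\nabla(\chi(\rho)\Delta\rho)=\Delta\rho\,\nabla\chi(\rho)+\chi(\rho)V$ in distributions.
\item[(iii)] $\partial_t\rho+\nabla\cdot(M(\rho)V)=0$ in distributions on $\mathbb T\times(0,\infty)$.
\item[(iv)] $\E(\rho(T))+\int_0^T\!\int M(\rho)|V|^2\le\E(\rho(0))$.
\end{enumerate}
The solution has \emph{contact angle at most $\alpha$} if
\begin{equation}\label{angle}
\int_0^\infty\!\!\int_{\{\rho>0\}}\rho^{n-4}\big(|\nabla\rho|-\alpha\big)_+^6<\infty .
\end{equation}
\end{definition}

\begin{remark}
For $\alpha=0$, condition \eqref{angle} says that $\nabla\rho^{(n+2)/6}\in L^6$. This is the bound that encodes the zero contact angle in Gr\"un's class of solutions; see \cite{G04} and \cite[Definition 2.5]{DF}. That class also includes entropy and second derivative estimates, which we do not claim.

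To interpret \eqref{angle}, take a line on which the spatial integral is finite, a zero $x_0$ of $\rho$ on it, and $\mu=\max_{[x_0,x]}\rho$. Then $\mu\le(\alpha+\epsilon)|x-x_0|+C\epsilon^{-5}\mu^{4-n}$ for every $\epsilon>0$. Since $n<3$, it follows that $\rho(x)\le(\alpha+o(1))|x-x_0|$.
\end{remark}

\section{Convergence analysis}\label{s4}
The following assumption is in force throughout. Unless stated otherwise, the constants $c,C>0$ depend only on $d$, $n$ and $M$.

\begin{assumption}[Mobility]\label{mob}
We have $1\le d\le5$ and $1<n<3$. The mobility is continuous on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and satisfies
\[
cs^n\le M(s)\le C(s^n+s^3),\qquad0\le sM'(s)\le CM(s).
\]
\end{assumption}

In particular $M(s/2)\ge cM(s)$. The bound on $d$ is used only for the embedding $H^1\subset L^{10/3}$.

\begin{assumption}[Initial data]\label{data}
We have $0\le\rho_0\in H^1(\Omega)$. The grid functions $\rho^0\ge0$ satisfy $\rho^0\to\rho_0$ in $L^2$ and $\E_h(\rho^0)\to\E(\rho_0)$ as $h\to0$. Cell averages of $\rho_0$ are an example.
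\end{assumption}

\begin{theorem}[Convergence]\label{conv}
Let Assumption~\ref{data} hold, and let $h,\tau\to0$ with $\theta\to\theta_*\in[0,\infty)$. There are a subsequence and a weak solution $\rho$ with $\rho(0)=\rho_0$ such that, for every $T$,
\[
\sup_{t\le T}\|\rho_h(t)-\rho(t)\|_{L^2}\to0,\qquad J_h\rightharpoonup M(\rho)\nabla\Delta\rho\ \text{ in }L^1(\Omega\times(0,T)).
\]
Its contact angle is at most $C\theta_*$, and more precisely
\begin{equation}\label{mainbound}
\int_0^\infty\!\!\int_{\{\rho>0\}}\rho^{n-4}\big(|\nabla\rho|-C\theta_*\big)_+^6\le C\E(\rho_0).
\end{equation}
\end{theorem}

For the converse, call the union of $2^d$ cells sharing a vertex a \emph{block}.

\begin{theorem}[Pinning]\label{pin}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\ell$ be the largest cell-center coordinate not exceeding $\frac12$, and let $\rho^0$ consist of the cell-center values of $\alpha(\ell^2-x_1^2)_+$. If $0<\alpha\le c\theta$ and $h\le h_0(\alpha)$, then $\rho^k=\rho^0$ for all $k$.
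\item[(b)] Let $2\le n<3$ and $\tau\ge Ch^4$, and let $\rho^0\ge0$ be arbitrary. Let $W$ be the union of the blocks on which $\rho^0$ vanishes identically but some $\rho^k$ does not. Then
\[
|W|\le C\theta^{-2}\E_h(\rho^0).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp condition]
For a sequence $h,\tau\to0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $h^{4-n}/\tau\to0$.
\item[(b)] For all data satisfying Assumption~\ref{data}, every subsequence of $\rho_h$ has a further subsequence converging to a weak solution with zero contact angle.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{conv} shows that (a) implies (b). If $\theta\ge\theta_0>0$ along a subsequence, apply Theorem~\ref{pin}(a) with $\alpha=c\theta_0$. The limit is the stationary ridge \eqref{ridge}, for which $\int\rho^{n-4}|\nabla\rho|^6=\infty$.
\end{proof}

The same example shows that the angle $C\theta_*$ in Theorem~\ref{conv} is optimal up to the constant. Theorems~\ref{conv} and \ref{pin} are proved in Appendices~\ref{aconv} and \ref{apin}.

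\section{Application and remarks}\label{s5}
\subsection{A scheme without a time-step condition}
In \eqref{scheme}, a flux entering a dry cell is charged at the mobility of that cell. This can be avoided by averaging the density onto faces, instead of averaging the momentum onto cells.

\begin{theorem}\label{face}
Replace the action in \eqref{scheme} by
\begin{equation}\label{faceaction}
h^d\sum_{e=(i,j)}f\Big(M\big(\tfrac14(\rho^k_i+\rho^k_j+\rho_i+\rho_j)\big),m_e\Big),
\end{equation}
and set $J_h(t)=m^{\lceil t/\tau\rceil}/\tau$. Under Assumption~\ref{data}, the conclusions of Theorem~\ref{conv} hold with $\theta_*$ replaced by $0$, for every sequence $h,\tau\to0$.
\end{theorem}

The proof is at the end of Appendix~\ref{aconv}. The action \eqref{faceaction} has the saddle point form used in \cite{DW}, with one pair of scalar dual variables per face, and it leads to projections of the same kind.

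\subsection{Global and local minimizers}
Our results concern the global minimizers that define the scheme. They do not assert that the PDFB iteration finds them. This distinction matters: the ridge of Theorem~\ref{pin}(a) is a \emph{local} minimizer of \eqref{scheme} for every $\tau$. Indeed, by \eqref{thin} and \eqref{gain} below, wetting a block to a small height $s$ costs at least a multiple of $s^{2-n}$ and gains at most a multiple of $s$.

\section{Conclusion}
The single-step variational scheme approximates thin film flows with non-concave mobilities, including films with dry regions, exactly when $\tau\gg h^{4-n}$. A change in the placement of the mobility removes this condition. The exponents $n\ge3$, lower-order energies and two-sided Cahn--Hilliard mobilities are not covered here. It would also be interesting to identify the exact law of motion of the contact line at the critical scaling.

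\appendix

\section{Boundary condition and elementary identities}
Grid functions are reflected to $\mathbb T$: densities evenly, and the component $m^q$ oddly in $x_q$ and evenly in the other variables. The operators $\nabla_h,\A,\I,\Delta_h$ then become periodic. We regard grid functions as piecewise constant, attaching the face $(i,i+\mathbf e_q)$ and the block $i+\{0,1\}^d$ to the cell $i$. For face functions, $\int$ includes the sum over $q$. We write $\|\cdot\|$ for the $L^2$ norm. The discrete Poincar\'e, Sobolev and Rellich theorems follow from the continuous ones by multilinear interpolation.

A \emph{step} is a triple $(\rho^-,\rho,m)$ such that $(\rho,m)$ solves \eqref{scheme} with $\rho^k=\rho^-$. For a step, set
\[
\bar\rho=\frac{\rho^-+\rho}2,\quad v=\frac{\I m}{\tau M(\bar\rho)},\quad\D=\int M(\bar\rho)|v|^2,\quad\delta=\E_h(\rho^-)-\E_h(\rho),
\]
\[
\varepsilon=\frac\tau4M'(\bar\rho)|v|^2,\qquad\pi=-\Delta_h\rho-\varepsilon,
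\]
with $v=0$ and $\varepsilon=0$ where $\bar\rho=0$.

\begin{lemma}\label{elem}
Every step satisfies $\tau\D\le2\delta$ and $\|\nabla_h(\rho-\rho^-)\|^2\le C\delta$. On each face $e=(i,j)$ in direction $q$ with $\rho_i,\rho_j>0$,
\begin{equation}\label{EL}
(\nabla_h\pi)_e=-\tfrac12(v_i^q+v_j^q).
\end{equation}
\end{lemma}

\begin{proof}
The competitor $(\rho^-,0)$ gives the first bound. The competitor $(\bar\rho,m/2)$ has action at most $C\tau^2\D$, so
\[
\E_h(\rho)\le\E_h(\bar\rho)+C\tau\D=\E_h(\rho)+\tfrac12\delta-\tfrac18\|\nabla_h(\rho-\rho^-)\|^2+C\tau\D .
\]
This gives the second. Varying $m_e$ changes only $\rho_i$ and $\rho_j$, and differentiation gives \eqref{EL}. On reflection faces both sides of \eqref{EL} vanish.
\end{proof}

Let $\B_qu=\frac12(u+u(\cdot+h\mathbf e_q))$, so that $\B=\prod_q\B_q$ is the block average. Applying $\B_q$ to the $q$-th term of $\A m$ gives the forward difference $\nabla_h^q(\I m)^q$. Hence
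\begin{equation}\label{block}
\B\A m=\sum_q\Big(\prod_{q'\ne q}\B_{q'}\Big)\nabla_h^q(\I m)^q.
\end{equation}
On each block, the right side involves only the values of $\I m$ in that block.

\section{A lattice Bernis inequality with a cut-off}
The next lemma is a lattice form of the inequalities of Bernis \cite{B96} and Gr\"un \cite{G01}. We need a version that uses no information below a height $\eta>0$.

For a grid function $u\ge0$, let $p=-\Delta_hu$ and $r=(\Delta_hu)_+$. On a face, let $w$ be the larger of the two values of $u$. Let $u^{\up}$ be the value at the cell with the larger $p$, choosing either cell in case of a tie. Define
\[
S(u)=\int_{\{u^{\up}>\eta\}}(u^{\up})^n|\nabla_hp|^2,\qquad
\beta=w^{n-4}\big(|\nabla_hu|-4d\eta/h\big)_+^6,
\]
with $\beta=0$ where $w=0$. For neighboring cells we have $h^2\Delta_hu_j\ge u_i-2du_j$, and therefore
\begin{equation}\label{steep}
u_j<u_i/(4d)\quad\Longrightarrow\quad p_j\le-u_i/(2h^2).
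\end{equation}

\begin{lemma}\label{bernis}
With $C$ depending only on $d$ and $n$,
\[
\int_{\{u\ge\eta\}}u^{n-1}r^3+\int_{\{w>4d\eta\}}w^n|\nabla_hp|^2+\int\beta\le CS(u).
\]
\end{lemma}

\begin{proof}
\emph{First term.} Put $a=u^{n-1}1_{\{u\ge\eta\}}$ and sum by parts in $\int ar^3=\int ar^2\Delta_hu$. A face whose cells are labeled so that $u_i>u_j$ contributes
\[
h^{-2}(u_i-u_j)(a_jr_j^2-a_ir_i^2).
\]
This is positive only if $u_j\ge\eta$ and $r_j>r_i$. In that case $u^{\up}=u_i>\eta$ and $r_j-r_i\le h|\nabla_hp|$. Completing the square gives
\[
a_jr_j^2-a_ir_i^2\le\frac{a_ia_j}{a_i-a_j}(r_j-r_i)^2.
\]
With $s=u_j/u_i$, the contribution is thus at most
\[
\frac{1-s}{s^{1-n}-1}\,u_i^n|\nabla_hp|^2\le\frac1{n-1}(u^{\up})^n|\nabla_hp|^2.
\]

\emph{Second term.} Consider a face with $w=u_i>4d\eta$. If $u^{\up}\ge w/(4d)$, its contribution is controlled by the integrand of $S(u)$. Otherwise $p_i\le p_j\le-u_i/(2h^2)$ by \eqref{steep}. Then $h|\nabla_hp|\le r_i$ and $u_i\le2h^2r_i$. Hence $w^n|\nabla_hp|^2\le2u_i^{n-1}r_i^3$, and the first estimate applies.

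\emph{Third term.} Fix $\gamma\in(|n-2|,1)$, and define $b\in(0,2)$ by $\gamma(1-b)=n-2$. We use the following inequality of Picone type, for grid functions $Z\ge0$ and $G>0$:
\begin{equation}\label{picone}
\int Z^4G^{-b}(-\Delta_hG)\le4\int Z^3G^{1-b}(-\Delta_hZ).
\end{equation}
To prove it, sum by parts. On a face with cells $1,2$, put
\[
P_1=Z_1^4G_1^{1-b},\quad P_2=Z_2^4G_2^{1-b},\quad Q_1=Z_1^4G_1^{-b}G_2,\quad Q_2=Z_2^4G_2^{-b}G_1.
\]
It suffices to show
\[
4Z_1^3Z_2G_1^{1-b}+4Z_2^3Z_1G_2^{1-b}\le3P_1+3P_2+Q_1+Q_2.
\]
The weighted arithmetic-geometric mean inequality gives
\[
4Z_1^3Z_2G_1^{1-b}\le(3-\tfrac b2)P_1+\tfrac b2Q_1+\tfrac b2P_2+(1-\tfrac b2)Q_2.
\]
Adding the same inequality with the indices exchanged proves \eqref{picone}.

Now fix $\xi\in\{\pm\mathbf e_q\}$, and put $z_i=(u_i-u_{i-\xi})/h$ and $Z=(z-4d\eta/h)_+$. If $Z_i>0$, the face between $i-\xi$ and $i$ has $w=u_i>4d\eta$. At such a cell,
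\[
-\Delta_hZ\le-\Delta_hz\le|\nabla_hp|,\qquad
-\Delta_h(u^\gamma)\ge\tfrac12\gamma(1-\gamma)u^{\gamma-2}z^2-\gamma u^{\gamma-1}r,
\]
where $\nabla_hp$ is taken on that face. The last inequality uses Taylor's formula toward the lower neighbor $i-\xi$, and concavity toward the others. Apply \eqref{picone} with $G=(u+\epsilon)^\gamma$ and let $\epsilon\to0$. For $I=\int u^{n-4}Z^6$, H\"older's inequality and the first two estimates give
\[
cI\le\int Z^4u^{n-3}r+\int Z^3u^{n-2}|\nabla_hp|\le CI^{2/3}S(u)^{1/3}+CI^{1/2}S(u)^{1/2}.
\]
Thus $I\le CS(u)$. Summing over $\xi$ completes the proof.
\end{proof}

\section{Comparison with an upwind step}
\begin{proposition}\label{comp}
There is a constant $L\ge1$ with the following property. Put $\eta=Lh\theta$. For every step there is $u\ge0$, with the same mass as $\rho$ and $\E_h(u)\le\E_h(\rho)$, such that
\begin{equation}\label{comp1}
\|\nabla_h(u-\rho)\|^2+\tau S(u)\le C\tau\D .
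\end{equation}
There is also a pair $(\hat u,\hat m)$ with $\hat u-\rho+\A\hat m=0$ and $\hat u\ge u/2$, such that
\begin{equation}\label{comp2}
\|\nabla_h(\hat u-u)\|^2+\frac1\tau\int\frac{|\I\hat m|^2}{\hat u^n}\le C\tau\D .
\end{equation}
\end{proposition}

\begin{proof}
All constructions are made on $\Omega$ and then reflected. Until the last step, constants are independent of $L$ and of a parameter $\sigma>0$. Note that $h^4/\eta^n=\tau L^{-n}$.

\emph{Step 1: the upwind step.} We use an implicit scheme with upwind mobility, of the kind studied in \cite{BCKP}. Let $\lambda_\epsilon(s)=\min\{1,(s-\eta)_+/\epsilon\}$ and
\[
\mu(u)=-\sigma\lambda_\epsilon(u^{\up})|u^{\up}|^n\nabla_hp,\qquad\Theta(u)=u-\rho+\A\mu(u).
\]
These maps are continuous on the affine space of real grid functions with the mass of $\rho$, and $\Theta(u)$ has mean zero. Moreover,
\[
\int\nabla_h\Theta(u)\nabla_hu=\int\Theta(u)p\ge\|\nabla_hu\|^2-\|\nabla_h\rho\|\|\nabla_hu\|.
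\]
By Brouwer's theorem, $\Theta$ has a zero $u^\epsilon$ with $\|\nabla_hu^\epsilon\|\le\|\nabla_h\rho\|$. A cell with $u_i^\epsilon\le\eta$ has no outflow, so $u_i^\epsilon\ge\rho_i$ there. Thus $u^\epsilon\ge0$.

Along a sequence $\epsilon\to0$ we have $u^\epsilon\to u$ and $\lambda_\epsilon(u^\epsilon)\to\lambda\in[0,1]$, with $\lambda=1$ on $\{u>\eta\}$ and $\lambda=0$ on $\{u<\eta\}$. The limit satisfies $u-\rho+\A\mu=0$, where $\mu=-\sigma\lambda^{\up}(u^{\up})^n\nabla_hp$. Testing with $p$ gives
\begin{equation}\label{upw}
\E_h(\rho)-\E_h(u)=\tfrac12\|\nabla_h(u-\rho)\|^2+\sigma\tilde S,\qquad
\tilde S:=\int\lambda^{\up}(u^{\up})^n|\nabla_hp|^2\ge S(u).
\end{equation}

\emph{Step 2: the correction.} Call a face \emph{steep} if its cells can be labeled so that $u_i\ge\eta$ and $u_j<u_i/(4d)$. Let $0<\kappa\le1/(4d)$. Let $\nu$ be the flux of size $\kappa hu_i$ from $i$ to $j$ on each steep face, and zero elsewhere. Put
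\[
\hat u=u-\A\nu,\qquad\hat m=\mu+\nu,\qquad R=\int_{\rm steep}w^2/h^2.
\]
Each cell gives away at most half of its height. Hence $\hat u\ge u/2$, and $\hat u\ge\kappa w/2$ at both cells of every face with $w\ge\eta$. On the other faces $\hat m=0$.

Distinguishing whether or not $r_i\le u_i/(4h^2)$, we find for $u_i\ge\eta$ that
\[
u_ir_i\le\frac{u_i^2}{4h^2}+16\frac{h^4}{\eta^n}u_i^{n-1}r_i^3.
\]
By \eqref{steep} and Lemma~\ref{bernis}, it follows that
\[
\int p(\hat u-u)=\kappa\int_{\rm steep}u_i(p_j-p_i)\le-\frac\kappa4R+C\tau L^{-n}\tilde S.
\]
Also $\|\nabla_h(\hat u-u)\|^2\le Ch^{-4}\|\nu\|^2=C\kappa^2R$. Fixing $\kappa$ small, depending only on $d$, we obtain
\begin{equation}\label{rep}
\E_h(\hat u)-\E_h(u)\le-\frac\kappa8R+C\tau L^{-n}\tilde S.
\end{equation}
The lower bound on $\hat u$ gives
\begin{equation}\label{cost}
\int\frac{|\I\hat m|^2}{\hat u^n}\le C\int\frac{\mu^2+\nu^2}{w^n}\le C\sigma^2\tilde S+C\tau L^{-n}R.
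\end{equation}

\emph{Step 3: minimality.} The pair $(\frac12(\rho+\hat u),\,m+\frac12\hat m)$ is admissible in \eqref{scheme}. Its mobility is evaluated at a height of at least $\max\{\bar\rho/2,\hat u/4\}$. Its action is therefore at most $C\tau^2\D+C\int|\I\hat m|^2/\hat u^n$. Minimality and the convexity of $\E_h$ yield
\[
\E_h(\rho)-\E_h(\hat u)\le C\tau\D+\frac C\tau\int\frac{|\I\hat m|^2}{\hat u^n}.
\]
Combining this with \eqref{upw}--\eqref{cost}, we get
\[
\tfrac12\|\nabla_h(u-\rho)\|^2+\sigma\tilde S+\frac\kappa8R\le C\tau\D+C\Big(\frac{\sigma^2}\tau+\tau L^{-n}\Big)\tilde S+CL^{-n}R.
\]
Choose $\sigma/\tau$ to be a small constant and then $L$ large. The last two terms are absorbed, which proves \eqref{comp1} and $\tau\tilde S+R\le C\tau\D$. Estimate \eqref{comp2} follows from Step 2.
\end{proof}

\section{Proof of the convergence theorems}\label{aconv}
Fix $T>0$ and put $Q=\mathbb T\times(0,T)$. In this appendix, constants in intermediate bounds may also depend on $T$, on cut-off functions and on the assumed uniform bounds.

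\begin{proposition}\label{closure}
Let $h,\tau\to0$ with $\theta\to\theta_*<\infty$. Let $(\rho_h^-(t),\rho_h(t),m_h(t))$ be steps that are piecewise constant in $t\in(0,T)$. Suppose that the masses and energies of $\rho_h^-(t)$ and the integrals $\int_0^T\D\,dt$ are uniformly bounded, and that $\rho_h^-,\rho_h\to\rho$ in $L^2(Q)$. Then $\rho$ satisfies (i) and (ii) of Definition~\ref{def} on $Q$, and $M(\bar\rho_h)v_h\rightharpoonup M(\rho)V$ in $L^1(Q)$. With $D_*=\liminf\int_0^T\D\,dt$,
\[
\iint_QM(\rho)|V|^2\le D_*,\qquad\iint_{Q\cap\{\rho>0\}}\rho^{n-4}(|\nabla\rho|-C\theta_*)_+^6\le CD_*,
\]
where $C$ depends only on $d$, $n$ and $M$.
\end{proposition}

\begin{proof}
Since (ii) determines $V$ uniquely, we may pass to subsequences freely. Let $u=u_h(t)$ be given by Proposition~\ref{comp}. Then $\eta\to0$ and $\nabla_h(u-\rho_h)\to0$ in $L^2(Q)$. By Poincar\'e's inequality, $u\to\rho$ in $L^2(Q)$.

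We may assume that $u,\rho_h,\rho_h^-$ and their translates by one cell converge a.e.\ to $\rho$. Call $A\subset Q$ \emph{good} if these convergences are uniform on $A$ and $\rho$ lies between two positive constants on $A$. By Egorov's theorem, an increasing sequence of good sets exhausts $\{\rho>0\}$ up to a null set.

\emph{Step 1: compactness of gradients.} Let $s_1\ge1$ and $\chi\in C_c^\infty(0,s_1)$. On faces with $\min\{u_i,u_j\}\le s_1$, define $g\ge0$ by
\[
g^2=\min\{|\nabla_hu|^2,|\nabla_hu|/h\},
\]
and set $g=0$ elsewhere. We claim that $g^6\le C(1+\beta)$. Since $\eta/h$ is bounded, this is clear if $|\nabla_hu|\le8d\eta/h$ or $w\le2s_1$. In the remaining case $w/2\le h|\nabla_hu|\le w$, so $g^6\le w^3/h^6\le w^{n+2}/h^6\le C\beta$. By Lemma~\ref{bernis} and \eqref{comp1}, $g$ is bounded in $L^6(Q)$. Taylor's formula gives
\begin{equation}\label{chain}
|\nabla_h\chi(u)||\nabla_hu|\le Cg^2,\qquad|\Delta_h\chi(u)+\chi'(u)p|_i\le C\sum_{e\ni i}g_e^2.
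\end{equation}
With $y=\chi(u)p$, we have on each face the identity
\begin{equation}\label{prod}
\nabla_h(\chi(u)^2p)=(y_i+y_j)\nabla_h\chi(u)+\chi(u_i)\chi(u_j)\nabla_hp.
\end{equation}
The last term is bounded in $L^2(Q)$, because $\int_0^TS(u)\,dt$ is bounded and $\eta\to0$. Multiply \eqref{prod} by $\nabla_hu$ and sum by parts. This gives $\|y\|_{L^2(Q)}^2\le C\|y\|_{L^2(Q)}+C$, so $y$ is bounded in $L^2(Q)$.

The same argument applies to $\chi'$. By \eqref{chain}, $\Delta_h\chi(u)$ is therefore bounded in $L^2(Q)$. It converges weakly to $\Delta\chi(\rho)$, which proves (i). Moreover,
\[
\iint|\nabla_h\chi(u)|^2=-\iint\chi(u)\Delta_h\chi(u)\longrightarrow\iint|\nabla\chi(\rho)|^2,
\]
so $\nabla_h\chi(u)\to\nabla\chi(\rho)$ strongly in $L^2(Q)$. On a good set $A$, take $\chi(s)=s$ near the range of $\rho$. We obtain
\begin{equation}\label{loc}
\nabla_hu\to\nabla\rho,\qquad p\rightharpoonup-\Delta\rho\qquad\text{in }L^2(A).
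\end{equation}
Fatou's lemma, Lemma~\ref{bernis} and \eqref{comp1} now give
\[
\sum_q\iint_{Q\cap\{\rho>0\}}\rho^{n-4}(|\partial_q\rho|-4dL\theta_*)_+^6\le CD_*.
\]
Since $|\nabla\rho|\le\sqrt d\max_q|\partial_q\rho|$, the contact angle bound follows.

\emph{Step 2: the flux.} The functions $\bar\rho_h$ are bounded in $L^{10/3}(Q)$, so $M(\bar\rho_h)^{1/2}\to M(\rho)^{1/2}$ in $L^2(Q)$. Let $U$ be a weak $L^2(Q)$ limit of $M(\bar\rho_h)^{1/2}v_h$, and put $V=U/M(\rho)^{1/2}$ on $\{\rho>0\}$. Then $M(\bar\rho_h)v_h\rightharpoonup M(\rho)V$ in $L^1(Q)$, and $\iint M(\rho)|V|^2\le D_*$. Translates by one cell have the same weak limit $U$. Hence \eqref{EL} gives
\begin{equation}\label{gradpi}
\nabla_h\pi\rightharpoonup-V\quad\text{in }L^2(A)\text{ for every good set }A.
\end{equation}

\emph{Step 3: the two pressures.} We use truncation, as in the work of Boccardo and Murat \cite{BM} on equations with $L^1$ errors. Let $A$ be good, with $\rho\ge s_0>0$ on $A$. Take a Lipschitz function $\omega$ with values in $[0,1]$, equal to $0$ on $[0,s_0/4]$ and to $1$ on $[s_0/2,\infty)$. Put
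\[
\zeta=\omega(\min\{\rho_h,u\}),\qquad\phi=\zeta\max\{-1,\min\{1,\pi-p\}\}.
\]
On each face,
\[
|\nabla_h\phi|\le|\nabla_h\zeta|+\min\{\zeta_i,\zeta_j\}|\nabla_h(\pi-p)|.
\]
The right side is bounded in $L^2(Q)$ by the energy bound, \eqref{EL} and \eqref{comp1}. Where $\zeta>0$, Assumption~\ref{mob} gives $0\le\varepsilon\le C\tau M(\bar\rho_h)|v_h|^2$. Since $\pi-p=-\Delta_h(\rho_h-u)-\varepsilon$, we obtain
\[
\iint\phi^2\le\iint\phi(\pi-p)=\iint\nabla_h\phi\,\nabla_h(\rho_h-u)-\iint\phi\varepsilon\le C(\sqrt\tau+\tau).
\]
Thus $\phi\to0$ and $\nabla_h\phi\rightharpoonup0$ in $L^2(Q)$.

For small $h$, we have $\nabla_h\phi=\nabla_h(\pi-p)$ on $A$, except on faces next to a cell with $|\phi|=1$. These faces form a set of vanishing measure, and both gradients are bounded in $L^2(A)$. Together with \eqref{gradpi}, this proves $\nabla_hp\rightharpoonup-V$ in $L^2(A)$.

\emph{Step 4: identification.} The functions $y$ and $\chi(u_i)\chi(u_j)\nabla_hp$ are bounded in $L^2(Q)$ and eventually vanish at a.e.\ point of $\{\rho=0\}$. By \eqref{loc} and Step 3, their weak limits are $-\chi(\rho)\Delta\rho$ and $-\chi(\rho)^2V$. Since $\nabla_h\chi(u)$ converges strongly, we can pass to the limit in \eqref{prod}. This gives (ii) for $\chi^2$. Finally, $4\chi=(\chi+\tilde\chi)^2-(\chi-\tilde\chi)^2$ when $\tilde\chi\in C_c^\infty(0,\infty)$ equals $1$ on the support of $\chi$. So (ii) holds for all $\chi$.
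\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
The mass is conserved, the energy decreases, and Lemma~\ref{elem} gives $\int_0^\infty\D\,dt\le2\E_h(\rho^0)$. For each step and each smooth $\varphi$, \eqref{block} and the Sobolev inequality give
\begin{equation}\label{time}
\Big|\int\varphi\,\B(\rho-\rho^-)\Big|\le C\tau\|\nabla\varphi\|_\infty\int M(\bar\rho)|v|\le C\tau\sqrt{\D}\,\|\nabla\varphi\|_\infty.
\end{equation}
Summing over steps, and using $\|\B\rho_h-\rho_h\|\le Ch$, we get
\[
\|\rho_h(t)-\rho_h(s)\|_{(W^{1,\infty})^*}\le C\big(\sqrt{|t-s|+\tau}+h\big).
\]
The values $\rho_h(t)$ lie in a compact subset of $L^2$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $L^2$, locally uniformly in time, to some $\rho\in C([0,\infty);L^2)\cap L^\infty(0,\infty;H^1)$ with $\rho(0)=\rho_0$. Proposition~\ref{closure} gives (i), (ii), the convergence of $J_h$ and \eqref{mainbound}. Applying \eqref{block} to the discrete continuity equation and passing to the limit gives (iii).

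For (iv) we use a discrete form of De Giorgi's variational interpolation \cite{AGS}. Fix $K\in\mathbb N$ and put $\tau_l=l\tau/K$ for $1\le l\le K$. From $\rho^k$, take a step of length $\tau_l$, choosing the actual step when $l=K$. Let $\D_l$ be its dissipation, and let $G_l$ be the minimum in \eqref{scheme} divided by $\tau_l$. Its action is $\tau_l^2\D_l/2$. Using this minimizer as a competitor for $\tau_{l+1}$ gives
\[
G_{l+1}\le G_l-\frac{\tau}{2K}\frac l{l+1}\D_l.
\]
Since $G_1\le\E_h(\rho^k)$ and $G_K=\E_h(\rho^{k+1})+\frac\tau2\D_K$, we conclude that
\begin{equation}\label{dg}
\E_h(\rho^{k+1})+\frac\tau2\D_K+\frac\tau{2K}\sum_{l<K}\frac l{l+1}\D_l\le\E_h(\rho^k).
\end{equation}

For fixed $l$, assign these steps to the intervals $(k\tau,(k+1)\tau]$. By \eqref{dg}, $\int_0^T\D_l\,dt$ is bounded. By \eqref{time}, the bound $\tau_l\D_l\le2\E_h(\rho^0)$ and compactness, their densities converge to $\rho$ in $L^2(Q)$. Their mesh angle is $(K/l)^{1/n}\theta$. Proposition~\ref{closure} therefore applies for each $l$, and summing \eqref{dg} over $k<\lceil T/\tau\rceil$ yields
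\[
\E(\rho(T))+\Big(\frac12+\frac1{2K}\sum_{l<K}\frac l{l+1}\Big)\iint_QM(\rho)|V|^2\le\E(\rho_0).
\]
Letting $K\to\infty$ proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{face}]
Let $\bar\rho_e$ be the argument of $M$ in \eqref{faceaction}. Put $v_e=m_e/(\tau M(\bar\rho_e))$ and $\D=\int M(\bar\rho_e)v_e^2$. Carry out Step 1 of Proposition~\ref{comp} with $\eta=h^2$, and omit the correction. The competitor $(\frac12(\rho+u),m+\frac12\mu)$ has face height at least $\max\{\bar\rho_e/2,w/8\}$. Its action is thus at most $C\tau^2\D+C\sigma^2\tilde S$. As before, \eqref{comp1} follows when $\sigma/\tau$ is a small constant. Now $\eta/h\to0$ regardless of $\tau$.

Between wet cells, the optimality condition becomes
\[
\nabla_h\pi=-v,\qquad\pi=-\Delta_h\rho-\varepsilon,\qquad\varepsilon_i=\frac\tau8\sum_{e\ni i}M'(\bar\rho_e)v_e^2.
\]
Since $\bar\rho_e\ge\rho_i/4$, we have $0\le\varepsilon_i\le C\tau\rho_i^{-1}\sum_{e\ni i}M(\bar\rho_e)v_e^2$. This is the bound used in Step 3 of Proposition~\ref{closure}. Estimate \eqref{time} holds directly, without $\B$. The remaining arguments in the two preceding proofs are unchanged.
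\end{proof}

\section{Proof of the pinning theorem}\label{apin}
Both parts follow from a lower bound on the energy spent in wetting dry blocks. Recall that $\eta=Lh\theta$.

\begin{lemma}\label{wet}
Assume $\eta\le1$. For a step, put $a_0=\B\rho^-$ and $a_1=\B\rho$. Then
\[
\int_{\{a_0=0<a_1\}}\min\{1,a_1/\eta\}^{2-n}\le C\theta^{-2}\delta.
\]
\end{lemma}

\begin{proof}
\emph{Thin blocks.} On a block $B$ with $a_0=0<a_1<\eta$, we have $M(\bar\rho)\le Ca_1^n$. By \eqref{block} and the Cauchy--Schwarz inequality,
\begin{equation}\label{thin}
a_1^{2-n}\le Ch^{-2}\sum_{i\in B}\frac{|(\I m)_i|^2}{M(\bar\rho_i)}.
\end{equation}
These blocks therefore contribute at most $C\eta^{n-2}h^{-2}\tau^2\D\le C\theta^{-2}\delta$.

\emph{Thick blocks.} Take $u,\hat u,\hat m$ from Proposition~\ref{comp}. On blocks define
\[
a_2=\B\hat u,\qquad F=(a_1-a_0,\,a_2-a_1),\qquad N=\eta+a_0+a_1+a_2,
\]
\[
z=|F|/N\le\sqrt2,\qquad X=\int z^4.
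\]
If $a_0=0$ and $a_1\ge\eta$, then $N\le4|F|$. It thus suffices to prove $X\le C\theta^{-2}\delta$.

We test the two continuity equations with $\varphi=|F|^2F/N^4$. For a pair of adjacent blocks, evaluate $N$ and $z$ at the block where $N$ is smaller, and put
\[
g=|\nabla_hF|+|\nabla_h\B(\hat u-u)|,\qquad Y=\min\{|\nabla_h\B u|,N/h\}.
\]
Lemma~\ref{elem} and Proposition~\ref{comp} give $\int g^2\le C\delta$. Let primes refer to the other block, so that $N'\ge N$. Then
\[
\varphi'-\varphi=\frac{|F'|^2F'-|F|^2F}{N'^4}+|F|^2F\,(N'^{-4}-N^{-4}).
\]
The two terms are bounded by $CN^{-2}|F'-F|$ and $CN^{-2}z^3\min\{N,N'-N\}$. Since $N=\eta+3a_2-F_1-2F_2$, it follows that
\[
|\nabla_h\varphi|\le CN^{-2}(g+z^3Y).
\]

Now $X=\int F\cdot\varphi$ and $F=-\B\A(m,\hat m)$. Sum by parts using \eqref{block}. The fluxes $(\I m)_i$ and $(\I\hat m)_i$ are multiplied only by differences of $\varphi$ between blocks that contain $i$. On each such block, $(\rho^-+\rho+\hat u)_i\le2^dN$. Put $\omega=N^{n-4}+N^{-1}$. The Cauchy--Schwarz inequality, Assumption~\ref{mob}, \eqref{comp2} and $\tau\D\le2\delta$ give
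\begin{equation}\label{X}
X^2\le C\tau\delta\int\omega\,(g^2+z^6Y^2).
\end{equation}
Here $\omega\le2\eta^{n-4}$, because $N\ge\eta$ and $\eta\le1$.

We claim that
\begin{equation}\label{claim}
\omega z^6Y^2\le C\eta^{n-4}\theta^2z^4+C\theta^{-4}\sum_e\beta_e,
\end{equation}
where $e$ runs over the $2^d$ faces whose values $(\nabla_hu)_e$ average to $\nabla_h\B u$. This is clear if $Y\le8dL\theta$. Otherwise, choose such a face with $|\nabla_hu|\ge Y$. One of its cells lies in the block with the smaller $N$, and $u\le2\hat u$, so $w\le CN+h|\nabla_hu|$. The function $s\mapsto(N+hs)^{n-4}s^6$ is increasing, and $hY\le N$. Hence
\[
\beta_e\ge c(N+h|\nabla_hu|)^{n-4}|\nabla_hu|^6\ge cN^{n-4}Y^6.
\]
By Young's inequality,
\[
\omega z^6Y^2\le\theta^{-4}N^{n-4}Y^6+\theta^2z^9\omega^{3/2}N^{(4-n)/2}.
\]
Since $1<n<3$, we have $\omega^{3/2}N^{(4-n)/2}\le C(N^{n-4}+N^{(1-n)/2})\le C\eta^{n-4}$. This proves \eqref{claim}.

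Finally, $\tau\int\beta\le C\delta$ by Lemma~\ref{bernis} and \eqref{comp1}, and $\tau\eta^{n-4}=L^{n-4}\theta^{-4}$. Inserting \eqref{claim} into \eqref{X} gives $X^2\le C\delta(\theta^{-4}\delta+\theta^{-2}X)$. Therefore $X\le C\theta^{-2}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pin}(b)]
The condition $\tau\ge L^nh^4$ is equivalent to $\eta\le1$. For $n\ge2$, the integrand in Lemma~\ref{wet} is at least $1$. Count each block of $W$ at the first step in which it becomes wet, and sum over the steps. The energy drops add up to at most $\E_h(\rho^0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pin}(a)]
If $(\rho^0,0)$ is the only minimizer for some time step, it is the only minimizer for every smaller one. We may therefore assume $\alpha=c_1\theta$, with a small constant $c_1$ to be chosen. Then $\eta\le1$ for small $h$.

Let $H\subset\Omega$ be the union of the cells whose centers have $x_1\ge\ell$, and let $\Gamma$ be the layer with $x_1=\ell$. We have $\Delta_h\rho^0=-2\alpha$ on $\Omega\setminus H$, $\Delta_h\rho^0\le\alpha/h$ on $\Gamma$, and $\Delta_h\rho^0=0$ on $H\setminus\Gamma$. For a step from $\rho^-=\rho^0$, convexity and mass conservation give
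\begin{equation}\label{gain}
\delta\le\int(2\alpha+\Delta_h\rho^0)(\rho-\rho^0)\le2\alpha\int_H\rho+\frac\alpha h\int_\Gamma\rho,
\end{equation}
where integrals over $H$ and $\Gamma$ are Lebesgue integrals.

Put $\eta'=2^d\eta$. Each cell of $H$ lies in a block contained in $H$, and $\rho\le2^da_1$ there. Since $2-n<1$, Lemma~\ref{wet} implies
\begin{equation}\label{H}
\int_H\min\{1,\rho/\eta'\}\le C\theta^{-2}\delta.
\end{equation}
In particular, $\int_H\min\{\rho,\eta'\}\le Ch\delta/\theta$.

It remains to estimate $\psi=(\rho-\eta')_+$ on $H$. By \eqref{H}, its support has measure at most $C\delta/\theta^2$. Since $\delta\le\E_h(\rho^0)\le\alpha^2$, this is at most $|H|/2$ when $c_1$ is small. On faces interior to $H$, we have $|\nabla_h\psi|\le|\nabla_h(\rho-\rho^0)|$. The Poincar\'e and trace inequalities in $BV(H)$, the Cauchy--Schwarz inequality and Lemma~\ref{elem} give
\[
\int_H\psi+\frac1h\int_\Gamma\psi\le C\int_H|\nabla_h\psi|\le C\frac{\sqrt\delta}{\theta}\|\nabla_h(\rho-\rho^0)\|\le\frac{C\delta}\theta.
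\]
Thus \eqref{gain} yields $\delta\le C\alpha\delta/\theta=Cc_1\delta$. For small $c_1$ this forces $\delta=0$. By Lemma~\ref{elem}, $\I m=0$, so $m=0$ and $\rho=\rho^0$. Induction on $k$ completes the proof.
\end{proof}

\end{document}
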